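# The Critical Stepsize Ratio of Q-Learning for Cost-Aware Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware relative value iteration (CARVI) Q-learning maximizes the ratio of long-run average reward to long-run average cost. Its convergence theory requires the stepsize for the ratio to become negligible compared with the stepsize for the Q-function, yet it has been run with the two in a fixed proportion $\eta$. This paper determines how large $\eta$ may be. Suppose that costs lie in a fixed interval of length $\Delta$ and that the reference state is reached within $H$ steps in expectation. As $H\to\infty$, the critical proportion is
$$\eta^*(H)=(1+o(1))\,\frac{2\pi^3}{\Delta H^2}.$$
Below it, the synchronous algorithm converges almost surely from every initial point, whatever the rewards and the numbers of states and actions. Just above it, the algorithm diverges on a ring with one action. To leading order, therefore, the nonlinearity of Q-learning costs nothing in worst-case stability. The proof combines a reflection coupling in the time variable with rearrangement inequalities on the circle.

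## 1. Introduction

Many reinforcement learning (RL) algorithms update two quantities that depend on each other. The usual analysis lets the ratio of their stepsizes tend to zero, so that one quantity sees the other as frozen. Implementations often keep the ratio fixed. One then needs to know how much slower the slow update must be.

A natural place to ask is the CARVI Q-learning algorithm of Suttle et al. (2021) for cost-aware Markov decision processes (CAMDPs). It runs relative value iteration (RVI) Q-learning with stepsize $\alpha_n$ on the reward $r-\rho c$, and moves $\rho$ with stepsize $\beta_n$ along the estimated gain. Suttle et al. prove convergence when $\beta_n/\alpha_n\to0$. Their experiments use fixed stepsizes $\beta\le\alpha$, and they note that this could cause instability.

**Contribution.** We take $\beta_n=\eta\alpha_n$ and locate the onset of instability. Let $H$ bound the expected time to reach the reference state, and let $\Delta=c_{\max}-c_{\min}$ be the spread of the costs.

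First, we prove global almost sure (a.s.) convergence under the explicit condition $\eta c_{\max}H^2\le1/400$ (Theorem 1). We then find the exact constant for small $\eta$. Convergence holds whenever $\eta\Delta H^2$ stays below $2\pi^3\approx62$ (Theorem 2), and it can fail as soon as this value is exceeded (Theorem 3). In particular, however small the spread $\Delta>0$ is, no sufficiently small fixed $\eta$ is safe for all environments.

The divergent example is linear. The main work is to show that switching between actions cannot sustain an oscillation at a smaller value of $\eta\Delta H^2$.

**Related Work.** MDPs with a ratio objective were studied by Ren & Krogh (2005). RVI Q-learning is due to Abounadi et al. (2001). Recent rates for average-reward Q-learning include those of Chen et al. (2026) and Kar et al. (2026), where there is no feedback through a cost. Yu et al. (2025) give an RVI Q-learning algorithm for semi-Markov problems that rescales each update by the holding time. Reading costs as holding times, it solves CAMDPs without a separate recursion for $\rho$. Our question concerns the coupled recursion itself.

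Small fixed stepsize ratios are known to suffice in several settings. These include the value iteration method of Bertsekas (1998), low-gain integral control (Davison, 1976), and coupled stochastic approximation under strong monotonicity or contraction hypotheses (Shen & Chen, 2022; Chandak, 2025). These are sufficient conditions. We know of no earlier result giving the order of the critical ratio for CARVI, or its constant. The agreement of our linear and global thresholds is similar in spirit to Wright's conjecture for a delay equation, proved by van den Berg & Jaquette (2018).

We borrow several tools. Lemma 2 is a form of the asymptotic regularity estimate for nonexpansive maps (Baillon & Bruck, 1996; Bravo et al., 2019). Lemma 4 is a quantitative argument of the type of Choquet & Deny (1960). Lemma 5 adapts reflection coupling (Lindvall & Rogers, 1986), the two-point method of Andrews & Clutterbuck (2013), and the mollification of Bellman inequalities used by Krylov (2000). The classical inequalities behind Lemma 6 are stated in its proof.

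## 2. Background and Model

**Cost-Aware MDP.** A CAMDP is a tuple $(\mathcal S,\mathcal A,p,r,c)$ with finite state and action sets, transition kernel $p$, reward $r$ and cost $c$. The goal is to maximize $J_r(\mu)/J_c(\mu)$ over policies $\mu$, where $J_r$ and $J_c$ are the long-run averages. We reserve $\pi$ for the number. We write $\|\cdot\|$ for the maximum norm and $(PV)(s,a)=\sum_{s'}p(s'\mid s,a)V(s')$.

Fix a reference state $s_{\rm ref}$, and let $\tau=\min\{k\ge1:s_k=s_{\rm ref}\}$.

**Assumption 1.** *All costs lie in $[c_{\min},c_{\max}]$, where $c_{\min}>0$ and $\Delta=c_{\max}-c_{\min}>0$.*

**Assumption 2.** *From every initial state-action pair and under every deterministic stationary policy, $\mathbb E\tau\le H$.*

As usual for stochastic shortest path problems, the bound then holds for history-dependent policies too. The ergodicity assumption of Suttle et al. implies Assumption 2 for some finite $H\ge1$.

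Let $\rho^*$ be the optimal ratio. The reward $r-\rho^*c$ has optimal gain zero, so the average-reward optimality equation provides $Q^*$ with
$$Q^*=r-\rho^*c+PV^*,\qquad V^*(s)=\max_aQ^*(s,a),\qquad V^*(s_{\rm ref})=0.$$

## 3. Algorithm

**Cost-Aware RVI Q-learning.** Like Suttle et al., we analyze the synchronous tabular algorithm. At each iteration, every pair $(s,a)$ receives a fresh sample $s'\sim p(\cdot\mid s,a)$. With $V_n(s)=\max_aQ_n(s,a)$, the updates are
$$Q_{n+1}(s,a)=Q_n(s,a)+\alpha_n\big[r(s,a)-\rho_nc(s,a)+V_n(s')-V_n(s_{\rm ref})-Q_n(s,a)\big],\tag{1}$$
$$\rho_{n+1}=\rho_n+\beta_nV_n(s_{\rm ref}).\tag{2}$$

**Assumption 3.** *The stepsizes are deterministic and positive, $\sum_n\alpha_n=\infty$, $\sum_n\alpha_n^2<\infty$, and $\beta_n=\eta\alpha_n$.*

**The Mean Dynamics.** Both updates now follow one ordinary differential equation (ODE):
$$\dot Q=r-\rho c+PV-V(s_{\rm ref})\mathbf 1-Q,\qquad\dot\rho=\eta V(s_{\rm ref}).$$
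Put $x=\rho-\rho^*$, $u=Q-Q^*+(x/\eta)\mathbf 1$ and $\gamma(s,a)=V^*(s)-Q^*(s,a)$. Substitution gives
$$\dot u_t=Pv_t-u_t-x_tc,\qquad\dot x_t=\eta y_t-x_t,\tag{3}$$
where
$$v_t(s)=\max_a\{u_t(s,a)-\gamma(s,a)\},\qquad y_t=v_t(s_{\rm ref}).$$

Rewards enter only through $\gamma$. The only property of $\gamma$ that we use is $\min_a\gamma(s,a)=0$ for every $s$, and we call any such function a *gap function*. It ensures $\min u_t\le v_t(s)\le\max u_t$.

## 4. Convergence Analysis

The main result of this section is Theorem 2. Assumptions 1–3 are in force throughout, and proofs appear in the supplementary material.

**An Explicit Condition.** We first reduce convergence to a statement about the infinite past. Call a solution of (3) on $(-\infty,0]$ *normalized* if $x$ is bounded and $\sup_{t\le0}\|u_t\|=1$.

**Lemma 1.** *If (3) has no normalized solution for any gap function, then $(Q_n,\rho_n)\to(Q^*,\rho^*)$ a.s. from every initial point.*

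Write $\epsilon=\eta c_{\max}$. The next two lemmas concern a normalized solution. It must move slowly, and it cannot stay close to a constant vector.

**Lemma 2.** *If $\epsilon\le1/4$, then $\|\dot u_t\|\le9\sqrt\epsilon$ for all $t\le0$.*

**Lemma 3.** *If $\|u_t-(x_t/\eta)\mathbf 1\|\le b$ for all $t\le t_1$, then $\|u_t\|\le b$ for all $t\le t_1$.*

Together they give a condition valid for every $H$.

**Theorem 1.** *If $\eta c_{\max}H^2\le1/400$, then $(Q_n,\rho_n)\to(Q^*,\rho^*)$ a.s. from every initial point.*

**The Sharp Constant.** Fix $c_{\min}$, $c_{\max}$, $\theta>0$ and $\delta\in(0,1/3]$, and let $\eta\to0$ with $\eta\Delta H^2=\theta$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over CAMDPs, gap functions, normalized solutions and times. Thus $\epsilon=O(H^{-2})$, and by Lemma 2 the functions $u,v,y$ are $O(1/H)$-Lipschitz in time.

We begin by showing that a normalized solution is nearly periodic, with a period not much longer than $H$.

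**Lemma 4.** *For every $t_0\le0$ there is $L\in[\delta H/2,(1+3\delta)H]$ such that $\|u_t-u_{t-L}\|=o(1)$ for all $t\in[t_0-H^{9/4},t_0]$.*

Fix $t_1\le-2H$, and take $L$ from Lemma 4 with $t_0=t_1+2H$. The recent history of $y$ can now be viewed as a function on the circle $\mathbb T=\mathbb R/\mathbb Z$:
$$Y_t(z)=y_{t-Lz}+z(y_t-y_{t-L}),\qquad0\le z\le1.$$
For continuous $Y:\mathbb T\to\mathbb R$, define its largest and mean increments by
$$M_Y(h)=\max_z\{Y(z)-Y(z+h)\},\qquad D_Y(h)=\int_0^1|Y(z)-Y(z+h)|\,dz.$$
Both are nonnegative. Let $(G_\nu)_{\nu\ge0}$ be the heat semigroup with generator $2\,d^2/dh^2$ on $(0,1)$ and zero boundary values. The next lemma says that the spread of the costs feeds the increments, while a diffusion removes them.

**Lemma 5.** *Fix $K\ge1$. For all $t\in[t_1-\frac12H^{9/4},t_1]$ and $h\in(0,1)$,*
$$M_{Y_t}(h)\le\frac{\eta\Delta}2\sum_{0\le k<KH^2}\big(G_{k/L^2}D_{Y_{t-k}}\big)(h)+\frac3K+o(1).$$

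To compare the two effects without loss, we need a suitable norm. For $f\ge0$ on $(0,1)$, let $f^\sharp$ be its symmetric decreasing rearrangement about $1/2$, and set
$$N(f)=\int_0^1\sin(\pi h)f^\sharp(h)\,dh=\sup_g\int_0^1gf.$$
The supremum is over functions $g$ equimeasurable with $\sin(\pi\,\cdot)$. Hence $N$ is monotone and subadditive.

**Lemma 6.** *For bounded measurable $f\ge0$ and continuous $Y:\mathbb T\to\mathbb R$,*
$$N(G_\nu f)\le e^{-2\pi^2\nu}N(f),\qquad N(D_Y)\le\frac2\pi N(M_Y).$$

Equality holds for $f(h)=\sin\pi h$ and $Y(z)=\cos2\pi z$. This is why a linear system turns out to be the worst case.

**Theorem 2.** *For every $\theta\in(0,2\pi^3)$ there is $\eta_0=\eta_0(\theta,c_{\min},c_{\max})>0$ with the following property. If $\eta\le\eta_0$ and $\eta\Delta H^2\le\theta$, then $(Q_n,\rho_n)\to(Q^*,\rho^*)$ a.s. from every initial point.*

**Remark.** The number $\eta_0$ does not depend on the numbers of states and actions, the rewards, or the action gaps. Ties between optimal actions are allowed.

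## 5. Divergence Beyond the Threshold

Consider a ring on which the half farthest from $s_{\rm ref}$ has cost $c_{\max}$ and the rest has cost $c_{\min}$. An error in $\rho$ creates a wave in $Q$ that travels around the ring. The wave passes $s_{\rm ref}$ in the phase that reinforces it. To leading order, it gains amplitude at rate $\eta\Delta/\pi$ and loses it through averaging at rate $2\pi^2/H^2$.

**Theorem 3.** *Fix $\theta>2\pi^3$ and $0<c_{\min}<c_{\max}$. For every sufficiently small $\eta$, there is an irreducible, aperiodic, one-action CAMDP that satisfies Assumptions 1 and 2 with $\eta\Delta H^2\le\theta$ and has the following property. If the stepsizes satisfy Assumption 3 and $\alpha_n<1/(3+c_{\max})$, then from Lebesgue-almost every initial point, $(Q_n,\rho_n)$ is a.s. unbounded.*

Let $\eta^*(H)$ be the infimum of those $\eta$ for which a.s. convergence fails for some CAMDP, stepsizes and initial point satisfying Assumptions 1–3. Theorems 2 and 3 immediately give the following.

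**Corollary 1.** $\displaystyle\lim_{H\to\infty}H^2\eta^*(H)=\frac{2\pi^3}{c_{\max}-c_{\min}}.$

## 6. Conclusion

CARVI Q-learning does not need its two timescales to separate in the limit. In the worst case, the ratio update must be slower by the finite factor $(1+o(1))\Delta H^2/(2\pi^3)$, and this factor suffices globally. Our results cover synchronous updates with a constant stepsize ratio, and we have not made $\eta_0$ explicit. The thresholds for asynchronous updates and for fluctuating ratios remain open.

## Supplementary Material

### A.1. Proof of Lemma 1

We use two standard facts. They apply to stochastic approximation with stepsizes $\alpha_n$ as in Assumption 3, a Lipschitz mean field $F$, and martingale noise whose conditional variance grows at most quadratically.

- If $F(bw)/b\to F_\infty(w)$ as $b\to\infty$ and the origin is globally asymptotically stable for $F_\infty$, then the iterates are a.s. bounded (Borkar & Meyn, 2000).
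- A.s. bounded iterates converge a.s. to a compact invariant set of $F$ (Borkar, 2008, Chapter 2).

The noise in (1) is at most $2\|Q_n\|$. The field $F_\infty$ is obtained by setting $r=0$, and it corresponds to (3) with $\gamma=0$.

Multiplying $(u,x,\gamma)$ by a positive number preserves (3). Also, $u\equiv0$ forces $x\equiv0$ when $x$ is bounded on $(-\infty,0]$. So the hypothesis says that, for every gap function, zero is the only solution bounded on $(-\infty,0]$. In particular, $\{0\}$ is the only nonempty compact invariant set of (3).

It remains to check stability for $\gamma=0$. If the origin were not Lyapunov stable, homogeneity would give solutions with initial norms tending to zero that first reach norm one at times $T_j$. The field is Lipschitz, so $T_j\to\infty$. Shifting time by $T_j$ and applying the Arzelà–Ascoli theorem gives a nonzero solution bounded on $(-\infty,0]$, a contradiction.

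By stability and homogeneity, every forward orbit is bounded. Its limit set is compact and invariant, hence equal to $\{0\}$. The two facts now give the lemma. ∎

### A.2. Representation of Normalized Solutions

Let $X$ be a standard exponential variable, independent of $s'\sim p(\cdot\mid s,a)$. Integrating (3) from $-\infty$ gives
$$x_t=\eta\,\mathbb Ey_{t-X},\qquad u_t(s,a)=\mathbb E\big[v_{t-X}(s')-c(s,a)x_{t-X}\big].\tag{4}$$
In particular, $\|x_tc\|\le\epsilon$. The map $u\mapsto Pv$ is nonexpansive and fixes zero. So for $t'\le t\le0$ and $L\ge0$,
$$\|u_t\|\le\|u_{t'}\|+\epsilon(t-t'),\qquad\|u_t-u_{t-L}\|\le\|u_{t'}-u_{t'-L}\|+2\epsilon(t-t').\tag{5}$$

The history of $y$ controls all of $u$. For every $B\ge1$,
$$\|u_t-y_t\mathbf 1\|\le\sup_{t-BH\le z\le t}|y_z-y_t|+\frac2B+\epsilon H,\tag{6}$$
$$\|u_t-u_{t-L}\|\le\sup_{t-BH\le z\le t}|y_z-y_{z-L}|+\frac2B+2\epsilon H.\tag{7}$$

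To prove these, iterate (4) with independent exponential variables until the state reaches $s_{\rm ref}$. By Wald's identity, the elapsed time $T$ has mean at most $H$ under any choice of actions.

Choosing actions that attain the maximum in $v$, and using $\gamma\ge0$, gives $u_t(s,a)\le\mathbb Ey_{t-T}+\epsilon H$. Choosing actions with $\gamma=0$ gives $u_t(s,a)\ge\mathbb Ey_{t-T}-\epsilon H$ for the corresponding $T$. Markov's inequality yields (6).

For (7), use the maximizing actions of the copy started at $t$ in both copies. The gap terms cancel, leaving
$$u_t(s,a)-u_{t-L}(s,a)\le\mathbb E[y_{t-T}-y_{t-L-T}]+2\epsilon H.$$
Exchanging the two copies bounds the opposite difference.

### A.3. Proofs of Lemmas 2 and 3 and Theorem 1

**Proof of Lemma 2.** Let $m(h)=\sup_{t\le0}\|u_t-u_{t-h}\|$. This function is continuous, with $m(0)=0$ and $m\le2$. Put $R_t=Pv_t-x_tc$. Equation (4) gives
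$$u_t-u_{t-h}=\int_0^h\!\!\int_0^\infty e^{-b-b'}\,(R_{t-b}-R_{t-h-b'})\,db'\,db.$$
Hence $m(h)\le\mathcal Km(h)+2\epsilon(1-e^{-h})$, where
$$\mathcal Kf(h)=\int_0^h\!\!\int_0^\infty e^{-b-b'}f(h-b+b')\,db'\,db.$$

Let $\lambda=\sqrt\epsilon\le1/2$ and $\varphi(h)=9(1-e^{-\lambda h})$. For $h\le1/\lambda$,
$$\varphi(h)-\mathcal K\varphi(h)=\frac{9\lambda^2(e^{-\lambda h}-e^{-h})}{1-\lambda^2}\ge\frac{9\epsilon(1-e^{-h})}{e(1+\lambda)}\ge2\epsilon(1-e^{-h}).$$
Here we used $1-e^{-(1-\lambda)h}\ge(1-\lambda)(1-e^{-h})$. For $h\ge1/\lambda$, we have $\varphi(h)>2\ge m(h)$.

A positive maximum of $m-\varphi$ would therefore be attained at some $h\in(0,1/\lambda)$. There it would be at most $\mathcal K(m-\varphi)(h)$, which is at most $1-e^{-h}$ times that maximum. This is impossible, so $m(h)\le\varphi(h)\le9\lambda h$. ∎

**Proof of Lemma 3.** Suppose $\max u_t\ge b+b'$ for some $t\le t_1$ and $b'>0$. Then $x_t\ge\eta b'$. At every maximizing pair, (3) gives $\dot u_t\le-\eta b'c_{\min}$. Going backward in time, $\max u$ thus stays above $b+b'$ and grows without bound, a contradiction. The same argument applies to $-\min u$. ∎

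**Proof of Theorem 1.** Suppose a normalized solution exists. Lemma 2 gives $\|Pv_t-u_t\|\le9\sqrt\epsilon+\epsilon$. Keeping $t$ fixed, iterate this inequality until $s_{\rm ref}$ is reached. Use maximizing actions for the upper bound and actions with $\gamma=0$ for the lower bound. This gives
$$\|u_t-y_t\mathbf 1\|\le H(9\sqrt\epsilon+\epsilon).$$
By (4), $|x_t/\eta-y_t|\le9\sqrt\epsilon$. Since $\sqrt\epsilon\le1/(20H)$, Lemma 3 applies with $t_1=0$ and $b=\frac9{20}+\frac1{400}+\frac9{20}<1$. This contradicts normalization, and Lemma 1 completes the proof. ∎

### A.4. Proof of Lemma 4

Start at $s_{\rm ref}$ and follow a fixed policy with $\gamma=0$. Stop at the first visit to $s_{\rm ref}$ at or after step $\lceil\delta H\rceil$. Let $T$ be the elapsed time when each step takes an independent standard exponential time.

For large $H$, we have $\mathbb ET\le(1+2\delta)H\le2H$ and $\Pr(T<\delta H/2)=o(1)$. By Markov's inequality,
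$$\Pr\big(\delta H/2\le T\le(1+3\delta)H\big)\ge\frac{\delta}{1+3\delta}-o(1).\tag{8}$$

Iterating (4) gives $y_t\ge\mathbb Ey_{t-T}-2\epsilon H$. Put $\psi_t=(1-y_t)^2\in[0,4]$. Then
$$\mathbb E\psi_{t-T}-\psi_t=\mathbb E(y_t-y_{t-T})^2+2(1-y_t)(y_t-\mathbb Ey_{t-T})\ge\mathbb E(y_t-y_{t-T})^2-8\epsilon H.$$
Integrate over $I=[t_0-2H^{9/4},t_0]$. The law of $T$ does not depend on $t$, so the left side integrates to at most $4\mathbb ET\le8H$. By (8), some $L\in[\delta H/2,(1+3\delta)H]$ satisfies
$$\int_I(y_t-y_{t-L})^2\,dt=O(H^{5/4}).$$

Now let $t\in[t_0-H^{9/4},t_0]$. The interval $[t-H^{7/4},t]\subset I$ contains $\lfloor H^{1/2}\rfloor$ nonoverlapping intervals of length $H^{5/4}$. On one of them, the integral is $O(H^{3/4})$. The function $z\mapsto y_z-y_{z-L}$ is bounded and $O(1/H)$-Lipschitz, so it is $O(H^{-1/12})$ throughout that interval.

At the right endpoint $t'$ of that interval, (7) with $B=H^{1/4}$ gives $\|u_{t'}-u_{t'-L}\|=o(1)$. Finally, (5) carries this bound to time $t$ at a cost of at most $2\epsilon H^{7/4}=o(1)$. ∎

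### A.5. Proof of Lemma 5

Error terms here may depend on $K$. The functions $Y_t$ are uniformly Lipschitz. By Lemma 4,
$$y_{t-Lz}=Y_t(z)+o(1)\tag{9}$$
whenever $|z|\le3$ and both $t$ and $t-Lz$ lie in the window $[t_0-H^{9/4},t_0]$.

**Step 1: reflecting the exponential variable.** Put $\xi=X-1$, which has mean zero and variance one. For $t\le0$ and an action $a$ attaining $v_t(s)$, equation (4) gives
$$v_t(s)=-\gamma(s,a)+\mathbb Ev_{t-1-\xi}(s')-\eta c(s,a)y_t+o(H^{-2}).\tag{10}$$
For any other action, (10) holds with $\ge$.

Set $v_t=v_0$ for $t>0$. Let $\chi$ be a smooth probability density supported in $(0,1)$, let $w=H^{3/4}$, and define
$$\tilde v_t=\int v_{t-wz}\,\chi(z)\,dz.$$
Then $\|\tilde v_t-v_t\|=O(w/H)=o(1)$ and $\|\partial_t^3\tilde v_t\|=O(H^{-1}w^{-2})=o(H^{-2})$.

Average the inequality form of (10) against $\chi$. This changes the term $\eta cy_t$ by $O(\eta w/H)=o(H^{-2})$. By Taylor expansion about $t-1$, replacing $-\xi$ by $\xi$ inside $\tilde v$ also costs $o(H^{-2})$, since the first two moments agree. Thus, for every action and every $t\le0$,
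$$\tilde v_t(s)\ge-\gamma(s,a)+\mathbb E\tilde v_{t-1+\xi}(s')-\eta c(s,a)y_t-o(H^{-2}).\tag{11}$$

**Step 2: the coupling.** Fix $t$ and $h$, and let $z\in[0,1]$ attain $M_{Y_t}(h)$. Let $S_k$ be the partial sums of independent copies of $\xi$. Define two clocks and their scaled separation:
$$T_k=t-Lz-k-S_k,\qquad T'_k=t-L(z+h)-k+S_k,\qquad h_k=\frac{T_k-T'_k}L=h-\frac{2S_k}L.$$
Let $\sigma=\min\{k:h_k\notin(0,1)\}$ and $n=\lceil KH^2\rceil$. The midpoint of the clocks is deterministic. So for $k<\sigma$, both clocks lie in $[t-k-2L,\,t-k+L/2]$. For $k\le n$, this interval lies inside the window.

Use one state trajectory for both clocks. Start at $s_0=s_{\rm ref}$, let $a_k$ attain $v_{T_k}(s_k)$, and write $c_k=c(s_k,a_k)$. Subtract (11) at $T'_k$ from (10) at $T_k$. The gaps cancel. With $\kappa=\sigma\wedge n$, summing over $k<\kappa$ and using (9) gives
$$M_{Y_t}(h)\le\mathbb E\big[v_{T_\kappa}(s_\kappa)-\tilde v_{T'_\kappa}(s_\kappa)\big]+\eta\,\mathbb E\sum_{k<\kappa}c_k(y_{T'_k}-y_{T_k})+o(1).\tag{12}$$

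Let $\mathcal G$ be the event that $|S_j-S_k|\le H^{2/3}$ for all $j,k\le n$ with $|j-k|\le2H$. Chernoff's inequality and a union bound give $\Pr(\mathcal G)=1-o(1)$. Since $\eta n=O(1)$, the complement of $\mathcal G$ contributes $o(1)$ to (12).

On $\mathcal G\cap\{\sigma\le n\}$, the difference $T_\sigma-T'_\sigma$ is within $2H^{2/3}$ of $0$ or of $L$. The terminal term in (12) is then $o(1)$, by Lemmas 2 and 4. On $\{\sigma>n\}$, it is at most $2$. Optional stopping gives
$$\frac{4\,\mathbb E\kappa}{L^2}=\mathbb E(h_\kappa-h)^2\le\mathbb E\Big(1+\frac2L\max_{1\le k\le n}|S_k-S_{k-1}|\Big)^2=1+o(1).$$
Since $L\le2H$, we get $\Pr(\sigma>n)\le(1+o(1))/K$. So the first term of (12) is at most $3/K+o(1)$.

**Step 3: averaging over a period.** Let $\bar c=(c_{\min}+c_{\max})/2$. For every real $b$,
$$c_kb\le\bar cb+\tfrac\Delta2|b|.$$
Apply this with $b=y_{T'_k}-y_{T_k}$, and split the steps $k<\kappa$ into blocks of length $\lfloor L\rfloor$. The incomplete last block contributes $O(\eta H)=o(1)$ to (12).

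On $\mathcal G$, both clocks cross one period at unit speed during a complete block, up to an error $o(H)$. By (9) and the Lipschitz bound, the block average of $\bar cb+\frac\Delta2|b|$ is therefore
$$\bar c\int_0^1\big[Y_{t-k}(z'+h_k)-Y_{t-k}(z')\big]\,dz'+\frac\Delta2D_{Y_{t-k}}(h_k)+o(1),$$
for any $k$ in the block. The integral vanishes. Hence
$$M_{Y_t}(h)\le\frac{\eta\Delta}2\sum_{k<n}\mathbb E\big[D_{Y_{t-k}}(h_k);\,k<\sigma\big]+\frac3K+o(1).\tag{13}$$

**Step 4: the heat semigroup.** Fix an integer $j\ge1$, and let
$$\phi=\mathbb Ee^{-2ij\pi\xi/L}=\exp\big(-2\pi^2j^2/L^2+O(L^{-3})\big).$$
Then $\phi^{-k}e^{ij\pi h_k}$ is a martingale. For $k\le n$, we have $\phi^{-k}=e^{2\pi^2j^2k/L^2}+o(1)=O(1)$. Stop the martingale at $\sigma\wedge k$ and take imaginary parts. On $\mathcal G\cap\{\sigma\le k\}$, we have $\sin(j\pi h_\sigma)=o(1)$. Therefore
$$\mathbb E[\sin(j\pi h_k);\,k<\sigma]=e^{-2\pi^2j^2k/L^2}\sin(j\pi h)+o(1).$$
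That is, $\mathbb E[f(h_k);k<\sigma]=G_{k/L^2}f(h)+o(1)$ for $f=\sin(j\pi\,\cdot)$, uniformly in $h$ and $k\le n$.

The functions $D_{Y_{t-k}}$ are uniformly Lipschitz and vanish at $0$ and $1$. The Fejér means of their sine series approximate them uniformly, with uniformly bounded coefficients. Both the killed walk and $G_\nu$ are contractions in the maximum norm. So the same estimate holds for $f=D_{Y_{t-k}}$. Substituting it in (13), and using $\eta n=O(1)$, proves the lemma. ∎

### A.6. Proof of Lemma 6

We use three classical inequalities. Here $|\cdot|$ denotes Lebesgue measure.

**(a)** For $f,g\ge0$ on $(0,1)$, $\int gG_\nu f\le\int g^\sharp G_\nu f^\sharp$. This is the inequality of Brascamp et al. (1974), applied to Brownian motion killed at finitely many times and then passed to the limit.

**(b)** For $f_1,f_2,f_3\ge0$ on $\mathbb T$, the integral $\iint f_1(z)f_2(z+h)f_3(h)\,dz\,dh$ does not decrease when each function is replaced by its symmetric decreasing rearrangement about $0$ (Friedberg & Luttinger, 1976; Baernstein, 1989).

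**(c)** For nonempty compact $A,B\subset\mathbb T$, the difference set satisfies $|B-A|\ge\min\{1,|A|+|B|\}$ (Kneser, 1956).

Let $g$ be equimeasurable with $\sin(\pi\,\cdot)$. By (a) and the symmetry of $G_\nu$,
$$\int gG_\nu f\le\int f^\sharp\,G_\nu\sin(\pi\,\cdot)=e^{-2\pi^2\nu}N(f).$$
This is the first claim.

For the second, put $A_\ell=\{Y>\ell\}$, $p_\ell=|A_\ell|$ and
$$W=\int_{\mathbb R}\sin(\pi p_\ell)\,d\ell.$$
We show that $N(D_Y)\le4W/\pi^2$ and $N(M_Y)\ge2W/\pi$.

*The mean increment.* The layer-cake formula gives
$$D_Y(h)=\int_{\mathbb R}2\big(p_\ell-|A_\ell\cap(A_\ell-h)|\big)\,d\ell.$$
The integral $\int_0^1|A_\ell\cap(A_\ell-h)|\,dh=p_\ell^2$ depends only on $p_\ell$. Apply (b) to $1_{A_\ell}$, $1_{A_\ell}$ and $1-g$. It shows that $\int g(h)|A_\ell\cap(A_\ell-h)|\,dh$ is smallest when $A_\ell$ is an arc and $g(h)=\sin\pi h$. Hence
$$\int gD_Y\le\int_{\mathbb R}\int_0^12\sin(\pi h)\min\{h,1-h,p_\ell,1-p_\ell\}\,dh\,d\ell=\frac4{\pi^2}W.$$

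*The largest increment.* For $0<h<1/2$, the set $I_h=\{\ell:|p_\ell-\frac12|\le h\}$ is an interval, possibly empty. Take $\ell<\ell'$ in $I_h$. The compact sets $A=\{Y\ge\ell'\}$ and $B=\{Y\le\ell\}$ each have measure at least $\frac12-h$.

On $B-A$ we have $M_Y\ge\ell'-\ell$, and (c) gives $|B-A|\ge1-2h$. Since $M_Y^\sharp$ is continuous, it follows that $M_Y^\sharp(h)\ge|I_h|$. Therefore
$$N(M_Y)\ge2\int_0^{1/2}\sin(\pi h)|I_h|\,dh=2\int_{\mathbb R}\int_{|p_\ell-1/2|}^{1/2}\sin(\pi h)\,dh\,d\ell=\frac2\pi W.\qquad∎$$

### A.7. Proof of Theorem 2

Enlarge $H$ so that $\eta\Delta H^2=\theta$. Choose $\delta\in(0,1/3]$ and $q$ with
$$\frac{\theta(1+3\delta)^2}{2\pi^3}<q<1.$$
By Lemma 1, it suffices to exclude normalized solutions for small $\eta$. Suppose one exists. Fix $t_1\le-2H$ and put $\Lambda(t)=N(M_{Y_t})$. Since $|Y_t|\le3$, we have $\Lambda\le4$.

Apply $N$ to Lemma 5 and use both parts of Lemma 6:
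$$\Lambda(t)\le\frac{\eta\Delta}{\pi}\sum_{0\le k<KH^2}e^{-2\pi^2k/L^2}\Lambda(t-k)+\frac3K+o(1).$$
For small $\eta$, the coefficients sum to at most
$$\frac{\eta\Delta}\pi\Big(1+\frac{L^2}{2\pi^2}\Big)\le q.$$
For fixed $J$ and $K$, we have $JKH^2\le\frac12H^{9/4}$ when $\eta$ is small. We may thus iterate $J$ times:
$$\Lambda(t_1)\le4q^J+\frac3{K(1-q)}+o(1).$$
Since $J$ and $K$ are arbitrary, $\Lambda(t_1)=o(1)$, uniformly in $t_1\le-2H$.

The functions $M_{Y_{t_1}}$ are uniformly Lipschitz. So $\max M_{Y_{t_1}}=o(1)$, which means that $Y_{t_1}$ is constant up to $o(1)$. By Lemma 4 and $L\ge\delta H/2$, the same is true of $y$ on $[t_1-BH,t_1]$ for every fixed $B$. Then (4) and (6), with $B$ arbitrarily large, give
$$\|u_{t_1}-(x_{t_1}/\eta)\mathbf 1\|=o(1)\qquad\text{uniformly in }t_1\le-2H.$$

Lemma 3 gives $\|u_t\|=o(1)$ for $t\le-2H$, and (5) extends this to all $t\le0$. For small $\eta$, this contradicts normalization. ∎

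### A.8. Proof of Theorem 3

**An unstable eigenvalue.** Fix $\theta'\in(2\pi^3,\theta)$, and let $m=\lfloor\sqrt{\theta'/(\eta\Delta)}\rfloor$. Take states $0,\dots,m-1$, with $s_{\rm ref}=0$ and transitions $k\mapsto k+1\bmod m$. Let $r\equiv1$. Set $c_k=c_{\max}$ for $m/4<k\le3m/4$, and $c_k=c_{\min}$ otherwise. System (3) becomes
$$\dot u(k)=u(k+1)-u(k)-c_kx,\qquad\dot x=\eta u(0)-x.$$
Substituting a solution proportional to $e^{\lambda t}$ shows that $\lambda=1/z-1$ is an eigenvalue whenever
$$1-z^m+\eta\sum_{k=0}^{m-1}c_kz^{k+2}=0.$$

Put $z=\exp(-2\pi i/m-\zeta/m^2)$. As $\eta\to0$, the left side multiplied by $m$ converges locally uniformly in $\zeta$ to
$$\zeta+\theta'\int_{1/4}^{3/4}e^{-2\pi ib}\,db=\zeta-\frac{\theta'}\pi.$$
By Hurwitz's theorem, there is a root $\zeta=\theta'/\pi+o(1)$. For this root,
$$\operatorname{Re}\lambda=\frac{\theta'/\pi-2\pi^2+o(1)}{m^2}>0.$$

Fix such a small $\eta\le1$. Give each state a self-loop with a small positive probability. The chain becomes aperiodic, and by continuity an unstable eigenvalue remains. The largest expected hitting time stays close to $m$, so $\eta\Delta H^2\le\theta$.

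**The stochastic iterates.** With one action, the updates for $w_n=(Q_n,\rho_n)$ are affine:
$$w_{n+1}=(I+\alpha_nA_n)w_n+\alpha_n(r,0).$$
The matrices $A_n$ are independent and identically distributed, with $\|A_n\|\le3+c_{\max}$. Thus every factor $I+\alpha_nA_n$ is invertible. Their mean $A$ is the matrix of the mean ODE, so it has an eigenvalue with positive real part.

The series $\sum_n\alpha_n(A_n-A)$ converges a.s. Group the factors into consecutive blocks whose stepsizes sum to $1+o(1)$. By summation by parts and Gronwall's inequality, the block products converge a.s. to $e^A$.

Let $E_+$ be the unstable subspace of $A$, and let $E_-$ be its invariant complement. In suitable norms, $e^A$ expands $E_+$ by a factor at least $b_+$ and $E_-$ by a factor at most $b_-$, where $b_+>b_->1$. All sufficiently late blocks therefore preserve the cone $\{|w_-|\le|w_+|\}$ and expand $|w_+|$ on it by a fixed factor greater than one. The earlier factors are invertible, so the products of the matrices $I+\alpha_nA_n$ are a.s. unbounded.

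For almost every sample sequence, the initial points with bounded orbits thus form a proper affine subspace or the empty set. Fubini's theorem completes the proof. ∎
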